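\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\lc}{\lambda_c}

\begin{document}

\title{A short proof of optimum mixing using the local connective constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Efthymiou showed that Glauber dynamics for the Hard-core model on a bounded degree graph mixes in $O(n\log n)$ steps below the uniqueness threshold associated with the local connective constant, or with a norm of the $k$-non-backtracking matrix. We give a short proof of both results. It has three steps:
(a) a scalar contraction inequality, obtained from two tangent line estimates;
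(b) an induction over induced subgraphs, with one use of H\"older's inequality, which compares the influence matrix to a matrix that counts self-avoiding walks;
(c) an application of this comparison to an eigenvector.
The only external input is the Chen--Liu--Vigoda theorem that spectral independence implies optimum mixing, which the original proof also uses. The same scheme gives the bounds for the adjacency matrix and for the Ising model.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

We study how fast Glauber dynamics samples from a two-spin Gibbs distribution. Let $G=(V,E)$ be a finite simple graph on $n\ge2$ vertices. For $\beta\ge0$ and $\gamma,\lambda>0$, the Gibbs distribution on $\{0,1\}^V$ is
\begin{equation}\label{eq:gibbs}
\mu(\sigma)\ \propto\ \lambda^{\#\{\text{vertices with spin }1\}}\,
\beta^{\#\{\text{edges with spins }1,1\}}\,
\gamma^{\#\{\text{edges with spins }0,0\}} .
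\end{equation}
Our main concern is the \emph{Hard-core model} with fugacity $\lambda$, where $\beta=0$ and $\gamma=1$. Here $\sigma$ is identified with an independent set, whose vertices are called occupied. For real $z>1$, put
\[
\lc(z)=\frac{z^z}{(z-1)^{z+1}} .
\]

On graphs of maximum degree $\Delta\geq 3$, Weitz \cite{Weitz} approximates the partition function in polynomial time when $\lambda<\lc(\Delta-1)$. Above this value the problem is hard \cite{Sly,SlySun,GSV}. Sinclair, Srivastava, \v Stefankovi\v c and Yin \cite{SSSY}, building on \cite{SSY}, replaced $\Delta-1$ in the algorithmic result by the connective constant, the growth rate of the number of self-avoiding walks. For Glauber dynamics, the Spectral Independence method of Anari, Liu and Oveis Gharan \cite{ALO} led to $O(n\log n)$ mixing for $\lambda<\lc(\Delta-1)$, due to Chen, Liu and Vigoda \cite{CLV20,CLV21}.

Efthymiou \cite{E} proved such mixing bounds in terms of a local connective constant. Write $\pi(v,k)$ for the number of self-avoiding walks with $k$ edges that start at $v$. The \emph{radius-$k$ connective constant} is $\sd_k=\max_v\pi(v,k)^{1/k}$. Our purpose is to give a short proof of his two main theorems.

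\begin{theorem}[{\cite[Theorem 1.1]{E}}]\label{thm:cc}
Let $\varepsilon\in(0,1)$ and $k\ge1$. Suppose that $G$ has maximum degree $\Delta>1$ and radius-$k$ connective constant $\sd_k>1$. For every $0<\lambda\le(1-\varepsilon)\lc(\sd_k)$, Glauber dynamics for the Hard-core model on $G$ has mixing time at most $Cn\log n$, where $C=C(\Delta,k,\sd_k,\varepsilon)$.
\end{theorem}

\subsubsection*{The $k$-non-backtracking matrix}
The $0/1$ matrix $\sH_{G,k}$ is indexed by the self-avoiding walks with $k$ edges. Its entry at $(P,Q)$ is $1$ exactly when there is a self-avoiding walk $x_0,\dots,x_{k+1}$ with $P=x_0,\dots,x_k$ and $Q=x_1,\dots,x_{k+1}$.

\begin{theorem}[{\cite[Theorem 1.2]{E}}]\label{thm:nb}
Let $\varepsilon\in(0,1)$ and $k,N\ge1$. Suppose that $G$ has maximum degree $\Delta>1$ and that $\|(\sH_{G,k})^N\|_2^{1/N}=\rho>1$. For every $0<\lambda\le(1-\varepsilon)\lc(\rho)$, Glauber dynamics for the Hard-core model on $G$ has mixing time at most $Cn\log n$, where $C=C(\Delta,k,N,\rho,\varepsilon)$.
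\end{theorem}

The statement in \cite{E} does not list $N$ among the arguments of $C$, but the constant produced there does depend on $N$, through \cite[Claim 5.8]{E}. Appendix~\ref{app:N} shows that this dependence is unavoidable.

\subsection{Results with self-avoiding walks}
Let $\sS_\ell$ be the symmetric $V\times V$ matrix whose $(v,u)$ entry counts the self-avoiding walks with $\ell$ edges from $v$ to $u$. In particular, $\sS_0$ is the identity. We work with the single hypothesis
\begin{equation}\label{eq:growth}
\|\sS_\ell\|_2\le K\rho^\ell\qquad\text{for all }\ell\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$, $\rho>1$, $K\ge1$ and $\Delta\geq2$. Suppose that $G$ has maximum degree at most $\Delta$ and satisfies \eqref{eq:growth}. For every $0<\lambda\le(1-\varepsilon)\lc(\rho)$, Glauber dynamics for the Hard-core model on $G$ has mixing time at most $Cn\log n$, where $C=C(\Delta,K,\rho,\varepsilon)$.
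\end{theorem}

Theorems~\ref{thm:cc} and~\ref{thm:nb} follow by counting walks. Also, $\sS_\ell\le\sA_G^\ell$ entrywise, where $\sA_G$ is the adjacency matrix. So \eqref{eq:growth} holds with $K=1$ and $\rho=\|\sA_G\|_2$, and we recover \cite[Theorem 1.7]{E} as well.

\subsection{Further results for the Ising model}
The Ising model is the case $\beta=\gamma$ of \eqref{eq:gibbs}.

\begin{theorem}\label{thm:ising}
Let $\varepsilon,\rho,K,\Delta$ and $G$ be as in Theorem~\ref{thm:main}. If $\frac{|\beta-1|}{\beta+1}\le\frac{1-\varepsilon}{\rho}$, then for every $\lambda>0$, Glauber dynamics for the Ising model on $G$ has mixing time at most $Cn\log n$, where $C=C(\Delta,K,\rho,\varepsilon)$.
\end{theorem}

This gives the mixing bounds of \cite[Theorems 1.4, 1.5 and 1.8]{E}, with constants that depend on $k$ and $N$ through $K$. We do not revisit the hardness results of \cite{E}.

\subsubsection*{Notation}
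We write $\nu(F)$ for the expectation of $F$ under $\nu$, and $G[U]$ for the subgraph induced by $U$. Absolute values, powers and inequalities of vectors are entrywise. The $\ell_2$ operator norm $\|\cdot\|_2$ is monotone in the entries of a non-negative matrix. If such a matrix has row sums at most $x$ and column sums at most $y$, its norm is at most $\sqrt{xy}$.

\section{Approach}\label{sec:approach}

For a distribution $\nu$ on $0/1$ configurations, the \emph{influence matrix} is indexed by the vertices whose spin is not deterministic, and has entries
\[
\cI(v,u)=\nu(\sigma_u=1\mid\sigma_v=1)-\nu(\sigma_u=1\mid\sigma_v=0).
\]
Equivalently, for a vector $f$ and the function $F(\sigma)=\sum_uf(u)\sigma_u$,
\begin{equation}\label{eq:If}
(\cI f)(v)=\nu(F\mid\sigma_v=1)-\nu(F\mid\sigma_v=0).
\end{equation}
The task is to bound the eigenvalues of $\cI$.

\subsubsection*{Earlier arguments}
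The proof in \cite{E} lifts $\cI$ to an extended influence matrix with the same kind of indices as $\sH_{G,k}$. The entries of that matrix come from different Gibbs distributions on modified graphs, and a correlation decay argument is needed to compare them. This accounts for Sections 8--13, 18 and 19 of \cite{E}.

The closest argument to ours is that of Bez\'akov\'a, Galanis, Goldberg and \v Stefankovi\v c \cite[Lemma 11]{BGGS}; see also \cite{EF}. Using H\"older's inequality, they bound the total influence of the root of a tree in terms of the branching value $\sum_\ell z^{-\ell}\pi(v,\ell)$. Together with \cite{CLV21}, this already gives a route to Theorem~\ref{thm:cc}. It relies on the reduction of influences to the tree of self-avoiding walks \cite{CLV20} and on the contraction analysis of \cite{SSSY}. It concerns row sums, which can be far larger than the norms in \eqref{eq:growth}. For example, on a deep complete $D$-ary tree the root has $D^\ell$ walks with $\ell$ edges, whereas $\|\sS_\ell\|_2\le(\ell+1)D^{\ell/2}$. More recently, Peters, Regts and Reppekus \cite{PRR} deduced spectral independence from correlation decay on trees of self-avoiding walks, by way of complex zeros. For zeros and the connective constant, see also \cite{CSS}.

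\subsubsection*{The present argument}
We prove by induction that, for every vector $f$,
\[
|\cI f|^s\ \le\ \mathrm{const}\cdot\sum\nolimits_\ell z^{-\ell}\,\sS_\ell\,|f|^s ,
\]
for a suitable exponent $s>1$. If $f$ is an eigenvector, then $|f|^s$ appears on both sides, and the eigenvalue bound follows at once. The matrix $\sH_{G,k}$ is used only afterwards, to verify \eqref{eq:growth}. So there is no extended matrix and no comparison of Gibbs distributions. The induction runs on subsets of $V$, and no tree is constructed.

Several ingredients are borrowed. Lemma~\ref{lem:rec} is one step of Weitz's recursion \cite{Weitz} and of its version for influences \cite{CLV20}. The weight $\sqrt p$ in our induction corresponds to the potential function of \cite{LLY,SSSY}. The H\"older step follows \cite{BGGS}, and passing the $s$-th power of a vector through the recursion appears in \cite[Sections 7 and 12]{E}. The exponent $s$ and the inequality of Lemma~\ref{lem:contr} are due to \cite{SSSY}; compare \cite[Lemma 10]{BGGS}. Both \cite{E} and \cite{BGGS} import this inequality, whose original proof reduces to equal arguments and then optimises over their number and value. We prove it directly with two tangent lines, an argument that we have not seen elsewhere.

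\section{Spectral bounds for $\cI$ from self-avoiding walks}\label{sec:spectral}

For $U\subseteq V$, let $\mu_U$ be the Hard-core model on $G[U]$ with fugacity $\lambda$. Let $\cI_U$ be its influence matrix, and let $p_U(v)\in(0,1)$ be the probability that $v\in U$ is occupied. Given $z>1$, define the $U\times U$ matrix
\[
\Gamma_U(v,u)=\sum\nolimits_P z^{-|P|},
\]
where $P$ ranges over the self-avoiding walks from $v$ to $u$ in $G[U]$, and $|P|\ge0$ is the number of edges. Thus $\Gamma_V=\sum_\ell z^{-\ell}\sS_\ell$ and $1\le\|\Gamma_U\|_2\le\|\Gamma_V\|_2$ for non-empty $U$. We also set
\begin{equation}\label{eq:param}
\theta=\log\frac z{z-1},\qquad a=\frac1{(z-1)\theta},\qquad
\kappa=\Big(\frac{\lambda}{\lc(z)}\Big)^{1/(z\theta)} .
\end{equation}
Note that $a>1$, because $\theta<1/(z-1)$.

\begin{theorem}\label{thm:SI}
Let $z>1$ and $0<\lambda<\lc(z)$. Suppose that $p_U(v)\ge b>0$ for all $v\in U$. Then every eigenvalue $\xi$ of $\cI_U$ satisfies
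\[
|\xi|\le\frac{\|\Gamma_V\|_2}{(1-\kappa)\sqrt b}\,.
\]
\end{theorem}

Section~\ref{sec:prelim} collects standard facts, and Section~\ref{sec:SI} proves Theorem~\ref{thm:SI}. The mixing bounds are deduced in Sections~\ref{sec:HC} and~\ref{sec:ising}.

\section{Preliminaries for the Analysis}\label{sec:prelim}

\subsection{Glauber dynamics and mixing times}
A step of Glauber dynamics picks a uniformly random vertex and redraws its spin from $\mu$, conditional on all other spins. The mixing time is the number of steps after which, from every starting state, the total variation distance to $\mu$ is at most $1/4$. The following standard coupling keeps our constants uniform at extreme values of $\lambda$.

\begin{lemma}\label{lem:coupling}
Let $G$ have maximum degree at most $\Delta$. If one of the two spins is chosen with probability at most $1/(2\Delta)$ in every update, then the mixing time is at most $\lceil2n\log(4n)\rceil$.
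\end{lemma}

\begin{proof}
Update the same vertex in two copies of the chain, coupling the new spins optimally. Let $D$ be the current set of disagreements. The updated vertex can end in disagreement only if it has a neighbour in $D$, and then with probability at most $1/(2\Delta)$. So the expected number of disagreements after the step is at most $|D|-\frac{|D|}n+\frac{\Delta|D|}{n}\cdot\frac1{2\Delta}=(1-\frac1{2n})|D|$. After $t$ steps, the copies differ with probability at most $ne^{-t/(2n)}$.
\end{proof}

\subsection{Spectral Independence}
A \emph{pinning} fixes the spins of some vertices in a way that has positive probability.

\begin{theorem}[{\cite[Theorem 1.9, arXiv version]{CLV21}}]\label{thm:CLV}
Let $\mu$ be a Hard-core or Ising model on an $n$-vertex graph of maximum degree at most $\Delta$, and let $b,\eta>0$. Suppose that, conditional on any pinning,
\begin{enumerate}
\item each vertex takes each spin with probability either $0$ or at least $b$, and
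\item all eigenvalues of the influence matrix have modulus at most $\eta$.
\end{enumerate}
Then Glauber dynamics has mixing time at most $C(\Delta,b,\eta)\,n\log n$.
\end{theorem}

The theorem in \cite{CLV21} covers all totally connected spin systems, which include these two models. It is phrased with a matrix indexed by (vertex, spin) pairs, whose non-zero eigenvalues are those of $\cI-\mathrm{Id}$.\footnote{Apart from zero rows and columns, that matrix is $X(\cI-\mathrm{Id})Y$. Here the non-zero entries of $X$ and $Y$ are $X((v,i),v)=i-\nu(\sigma_v=1)$ and $Y(u,(u,j))=2j-1$, so that $YX=\mathrm{Id}$.}

\subsection{The Hard-core recursion}
Fix $v\in U\subseteq V$, and let $v_1,\dots,v_m$ be the neighbours of $v$ in $U$, where $m\geq0$. Put
\begin{equation}\label{eq:Ui}
U_i=U\setminus\{v,v_1,\dots,v_{i-1}\}\ \ (1\le i\le m+1),\qquad p=p_U(v),\qquad p_i=p_{U_i}(v_i)\ \ (1\le i\le m).
\end{equation}
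A vector on $U$ is restricted to a subset whenever the context requires it.

\begin{lemma}\label{lem:rec}
For every $f\in\mathbb C^U$,
\[
\frac p{1-p}=\lambda\prod_{i=1}^m(1-p_i)
\qquad\text{and}\qquad
(\cI_Uf)(v)=f(v)-\sum_{i=1}^mp_i\,(\cI_{U_i}f)(v_i).
\]
\end{lemma}

\begin{proof}
Let $Z(W)$ be the partition function of $G[W]$. Then $p/(1-p)=\lambda Z(U_{m+1})/Z(U_1)$ and $1-p_i=Z(U_{i+1})/Z(U_i)$. The first identity follows by telescoping.

Let $F(\sigma)=\sum_{u\in\sigma}f(u)$. By \eqref{eq:If}, $(\cI_Uf)(v)=f(v)+\mu_{U_{m+1}}(F)-\mu_{U_1}(F)$. Conditioning $\mu_{U_i}$ on $v_i$ being unoccupied gives $\mu_{U_{i+1}}$, so $\mu_{U_i}(F)-\mu_{U_{i+1}}(F)=p_i(\cI_{U_i}f)(v_i)$. Summing over $i$ gives the second identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:SI} -- SI with self-avoiding walks}\label{sec:SI}

We use the parameters in \eqref{eq:param}. Let $r=2a$, and define $s>1$ by $\frac1r+\frac1s=1$.

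\begin{lemma}[Contraction]\label{lem:contr}
If $p,p_1,\dots,p_m\in(0,1)$ satisfy $\frac p{1-p}=\lambda\prod_i(1-p_i)$, then
\[
z^{r-1}\sum\nolimits_i(p\,p_i)^{r/2}\le\kappa .
\]
\end{lemma}

\begin{proof}
We bound $L=-\sum_i\log(1-p_i)=\log\lambda+\log\frac{1-p}p$ from both sides.

The weights $w_j=z^{-j}/(j\theta)$, $j\ge1$, satisfy $\sum_jw_j=1$ and $\sum_jjw_j=a$. Jensen's inequality for the convex function $j\mapsto(zx)^j$ gives, for $x\in(0,1)$,
\[
-\log(1-x)=\theta\sum\nolimits_jw_j(zx)^j\ge\theta(zx)^a .
\]
Hence $L\ge\theta\sum_i(zp_i)^a$.

Next, put $t=\log(zp)$. Then $\log\frac{1-p}p=\log(z-e^t)-t$ is concave in $t<\log z$. At $t=0$ it has value $\log(z-1)$ and slope $-\frac z{z-1}=-az\theta$. Also, $(z-1)\lc(z)=e^{z\theta}$, so $\log\lambda+\log(z-1)=z\theta(1+\log\kappa)$. The tangent line at $t=0$ and the inequality $1+x\le e^x$ give
\[
L\le z\theta\,(1+\log\kappa-at)\le z\theta\,\kappa\,(zp)^{-a}.
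\]
Comparing the two bounds, $\sum_i(z^2p\,p_i)^a\le z\kappa$, which is the claim.
\end{proof}

\begin{proposition}\label{prop:ind}
Let $\lambda<\lc(z)$ and $M=1/(1-\kappa)$. For all $v\in U\subseteq V$ and $f\in\mathbb C^U$,
\[
\sqrt{p_U(v)}\;\big|(\cI_Uf)(v)\big|\ \le\ M^{1/r}\,\big((\Gamma_U|f|^s)(v)\big)^{1/s}.
\]
\end{proposition}

\begin{proof}
We use induction on $|U|$, with the notation of \eqref{eq:Ui}. When $m=0$ the sums below are empty, which covers the base case. Put $g=(\Gamma_U|f|^s)(v)$ and $g_i=(\Gamma_{U_i}|f|^s)(v_i)$. Placing $v$ in front of a self-avoiding walk from $v_i$ in $G[U_i]$ produces a self-avoiding walk in $G[U]$, and all walks so produced are distinct. Therefore
\[
|f(v)|^s+\sum\nolimits_ig_i/z\le g .
\]
We apply, in turn, Lemma~\ref{lem:rec}, the induction hypothesis, H\"older's inequality (with $r/s=r-1$) and Lemma~\ref{lem:contr}:
\begin{align*}
\sqrt p\,|(\cI_Uf)(v)|
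&\le|f(v)|+\sum\nolimits_i\sqrt{p\,p_i}\cdot\sqrt{p_i}\,|(\cI_{U_i}f)(v_i)|\\
&\le|f(v)|+\sum\nolimits_iM^{1/r}z^{1/s}\sqrt{p\,p_i}\cdot(g_i/z)^{1/s}\\
&\le\Big(1+Mz^{r-1}\sum\nolimits_i(p\,p_i)^{r/2}\Big)^{1/r}\Big(|f(v)|^s+\sum\nolimits_ig_i/z\Big)^{1/s}\\
&\le(1+M\kappa)^{1/r}g^{1/s}.
\end{align*}
Since $1+M\kappa=M$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SI}]
Let $\cI_Uf=\xi f$ with $f\ne0$. Proposition~\ref{prop:ind} gives the entrywise inequality
\[
(\sqrt b\,|\xi|)^s\,|f|^s\le M^{s/r}\,\Gamma_U|f|^s .
\]
Take Euclidean norms and cancel the norm of $|f|^s$. This yields $\sqrt b\,|\xi|\le M^{1/r}\|\Gamma_U\|_2^{1/s}\le M\|\Gamma_V\|_2$.
\end{proof}

\section{Proof of the results in Section~\ref{sec:intro} -- Hard-core Model}\label{sec:HC}

\subsection{Proof of Theorem~\ref{thm:main}}
If $\lambda\le1/(2\Delta)$, then Lemma~\ref{lem:coupling} applies. So assume that $1/(2\Delta)<\lambda\le(1-\varepsilon)\lc(\rho)$. We check the two conditions of Theorem~\ref{thm:CLV}.

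Under any pinning, the undetermined spins are distributed as $\mu_U$, where $U$ consists of the unpinned vertices with no neighbour pinned to $1$. By Lemma~\ref{lem:rec}, every occupation probability is at most $\lambda/(1+\lambda)$. The same lemma then gives $p_U(v)\ge\lambda(1+\lambda)^{-\Delta-1}$. So both $p_U(v)$ and $1-p_U(v)$ are at least
\[
b=(2\Delta)^{-1}(1+\lc(\rho))^{-\Delta-1}.
\]

By continuity, choose $z=z(\rho,\varepsilon)>\rho$ with $\lc(z)\ge(1-\varepsilon/2)\lc(\rho)$. Then $\lambda/\lc(z)\le1-\varepsilon/2$, so $1-\kappa$ is bounded below by a positive function of $\rho$ and $\varepsilon$. By \eqref{eq:growth}, $\|\Gamma_V\|_2\le K/(1-\rho/z)$. Theorem~\ref{thm:SI} now bounds the eigenvalues of every $\cI_U$ in terms of $\Delta,K,\rho,\varepsilon$ alone, and Theorem~\ref{thm:CLV} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:cc}}
Cut a self-avoiding walk with $\ell$ edges into $\lfloor\ell/k\rfloor$ pieces with $k$ edges and one shorter piece. This shows that $\pi(v,\ell)\le\Delta^k\sd_k^\ell$. The numbers $\pi(v,\ell)$ are the row sums, and also the column sums, of $\sS_\ell$. Hence \eqref{eq:growth} holds with $K=\Delta^k$ and $\rho=\sd_k$, and Theorem~\ref{thm:main} applies.\qed

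\subsection{Proof of Theorem~\ref{thm:nb}}
Write $\sH=\sH_{G,k}$. Its row and column sums are at most $\Delta$. Splitting a power into blocks of $N$ factors and a remainder therefore gives $\|\sH^j\|_2\le\Delta^N\rho^j$ for all $j\ge0$.

For a self-avoiding walk $P$ with $k$ edges, let $B(v,P)$ indicate that $P$ starts at $v$, and let $B'(P,u)$ indicate that $P$ ends at $u$. Each $P$ has one start and one end, and at most $\Delta^k$ such walks start, or end, at a given vertex. So $\|B\|_2,\|B'\|_2\le\Delta^{k/2}$.

A self-avoiding walk with $\ell\ge k$ edges is determined by its $\ell-k+1$ consecutive subwalks with $k$ edges, and $\sH$ has entry $1$ at each successive pair of these. Thus
\[
\sS_\ell\le B\,\sH^{\ell-k}B'\quad\text{entrywise},\qquad\text{and so}\qquad\|\sS_\ell\|_2\le\Delta^{k+N}\rho^\ell .
\]
For $\ell<k$ we have $\|\sS_\ell\|_2\le\Delta^k$. Hence \eqref{eq:growth} holds with $K=\Delta^{k+N}$, and Theorem~\ref{thm:main} applies.\qed

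\section{Proof of the results in Section~\ref{sec:intro} -- Ising Model}\label{sec:ising}

Put $z=\rho/(1-\varepsilon)$, so that $\frac{|\beta-1|}{\beta+1}\le\frac1z$. We allow each vertex its own positive field in place of $\lambda$. Pinning a vertex to $1$ or $0$ then amounts to deleting it and multiplying the fields of its neighbours by $\beta$ or $1/\beta$, respectively.

\begin{lemma}\label{lem:ising}
The influence matrix $\cI$ of the Ising model on $G[U]$, with any positive fields, satisfies $|\cI f|\le\Gamma_U|f|$ for every $f\in\mathbb C^U$.
\end{lemma}

\begin{proof}
We use induction on $|U|$. Let $v\in U$ have neighbours $v_1,\dots,v_m$ in $U$. For $0\le i\le m$, let $\nu_i$ be the model on $G[U\setminus\{v\}]$ in which the fields at $v_1,\dots,v_i$ are multiplied by $\beta$ and those at $v_{i+1},\dots,v_m$ by $1/\beta$. Let $\cI_i$ be its influence matrix, and put $F(\sigma)=\sum_{u\neq v}f(u)\sigma_u$. By \eqref{eq:If}, $(\cI f)(v)=f(v)+\nu_m(F)-\nu_0(F)$.

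The models $\nu_i$ and $\nu_{i-1}$ differ only in the field at $v_i$, so they agree conditional on the spin of $v_i$. The odds of spin $1$ at $v_i$ in the two models are $\beta x$ and $x/\beta$, for some $x>0$. Consequently,
\[
\nu_i(F)-\nu_{i-1}(F)=\frac{(\beta^2-1)x}{(1+\beta x)(\beta+x)}\,(\cI_if)(v_i).
\]
Since $(1+\beta x)(\beta+x)\ge(1+\beta)^2x$, the fraction has modulus at most $1/z$. Summing over $i$ and using the induction hypothesis,
\[
|(\cI f)(v)|\le|f(v)|+\frac1z\sum\nolimits_i(\Gamma_{U\setminus\{v\}}|f|)(v_i)=(\Gamma_U|f|)(v).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
Apply Lemma~\ref{lem:ising} to an eigenvector. Under any pinning, all eigenvalues of the influence matrix have modulus at most $\|\Gamma_V\|_2\le K/\varepsilon$.

Let $R=\big(\frac{\rho+1}{\rho-1}\big)^\Delta$. Given all other spins, the odds of spin $1$ at a vertex lie in $[\lambda/R,\lambda R]$. If $\lambda\le1/(2\Delta R)$ or $\lambda\ge2\Delta R$, then Lemma~\ref{lem:coupling} applies. Otherwise, Theorem~\ref{thm:CLV} applies with $b=1/(1+2\Delta R^2)$.
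\end{proof}

\appendix

\section{The dependence on $N$ in Theorem~\ref{thm:nb}}\label{app:N}

This appendix is not used in the proofs above. Slow mixing and unbounded spectral independence on trees at large fugacity are known \cite{RSVVY,CYYZ}. We attach a tree of this kind to a gadget that fixes the value of $\rho$.

\begin{proposition}
Let $\rho=2^{1/100}$. There are a fugacity $\lambda\le\lc(\rho)/2$ and trees $G_h$, $h\ge1$, of maximum degree $6$ such that $\|(\sH_{G_h,1})^N\|_2^{1/N}=\rho$ for $N=100h$, while the mixing time on $G_h$ is not $O(n\log n)$.
\end{proposition}

\begin{proof}
Join the roots of two complete binary trees of height $h$ by a path with $98h+1$ edges. Let $T$ be the complete $5$-ary tree of height $h$ with root $o$, with one pendant vertex added to each vertex of depth $h$. Form $G_h$ by joining $o$ to a middle vertex of the path.

The non-backtracking walks with $N+1$ edges in $G_h$ are exactly the paths from a leaf of one binary tree to a leaf of the other. So the non-zero entries of $(\sH_{G_h,1})^N$ form two all-ones $2^h\times2^h$ blocks in disjoint rows and columns. Its norm is $2^h=\rho^N$.

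By the intermediate value theorem, some $\lambda\in(10,31)$ satisfies $1+\lambda=(1+\frac\lambda{1+\lambda})^5$. Note that $\lc(\rho)\geq1/(\rho-1)>100$. By Lemma~\ref{lem:rec} and the choice of $\lambda$, each vertex of $T$ of depth at most $h$ is occupied with probability $p=\lambda/(1+2\lambda)$ in the model on its own subtree. Moreover, $5p^2>5(10/21)^2>1$.

Let $F$ count the occupied vertices of depth $h$ in $T$. A non-root vertex of depth at most $h$ is occupied with probability $p$ given that its parent is unoccupied, and with probability $0$ otherwise. By the Markov property,
\[
\mu(F\mid\sigma_o=1)-\mu(F\mid\sigma_o=0)=(-5p)^h .
\]
Both spins at $o$ have probability bounded away from zero, so $\mathrm{Var}_\mu F\ge c(5p)^{2h}$ for a constant $c>0$. One step of the dynamics changes $F$ by at most $1$, and does so with probability at most $5^h/n$. The variational formula for the spectral gap shows that the relaxation time $t_{\rm rel}$ is at least $cn(5p^2)^h$. The mixing time is at least $(t_{\rm rel}-1)\log2$ \cite[Theorem 12.5]{LP}, while $\log n=O(h)$.
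\end{proof}

\end{document}
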